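# The Speed-Up of Two Skew-Coupled Langevin Chains on a Rough One-Dimensional Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parallel Langevin chains can be coupled by a skew-symmetric matrix without changing their stationary distribution. The resulting gain has been assessed mainly through Hessian eigenvalues. We determine its order for two continuous-time chains on a one-dimensional target with many modes. The potential is a wide quadratic well plus a landscape that interpolates independent, bounded, symmetric random heights. Their density is assumed regular and comparable to the distance from the ends of its support raised to a power $\kappa-1\ge0$. As the well widens, the ratio of the coupled to the uncoupled spectral gap converges in probability. At inverse temperature $\beta$ and sufficiently large coupling strength $\alpha$, the limit has the exact order $(\alpha\beta)^\theta$, where $\theta=1-1/(2+\kappa\delta)$ and $\delta=(\sqrt{17}-1)/2$. Uniform heights give $\theta=(7-\sqrt{17})/4\approx0.719$. The exponent does not depend on the interpolation profile. It comes from the level sets of the total energy, which we analyze with a finite-state Markov chain.

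**Keywords:** Langevin dynamics; non-reversible dynamics; ensemble sampling; stochastic homogenization; level sets

## 1. Introduction

Langevin dynamics is a basic method for sampling from a density proportional to $e^{-\beta U}$. Replacing its drift $-\nabla U$ by $-(I+\alpha J)\nabla U$, with $J$ skew-symmetric, keeps the stationary distribution and does not decrease the spectral gap [1]. Futami, Sato and Sugiyama [2] used this fact to couple parallel chains. Futami, Iwata, Ueda and Sato [3] made the coupling cheap by using the matrix $J_0\otimes I_d$, where $J_0$ acts on the chain index only. They stressed that the size of the gain was poorly understood, and estimated it from the eigenvalues of the perturbed Hessian.

The Hessian suggests two conflicting answers. For a Gaussian target with precision matrix $H$, the eigenvalues of $(I+\alpha J_0)\otimes H$ have the same real parts as those of $H$, so there is no gain. At a saddle with Hessian $\mathrm{diag}(-\lambda,\lambda)$, coupling two chains multiplies the negative eigenvalue by $\sqrt{1+\alpha^2}$. A rough target can look Gaussian on large scales and be full of saddles on small scales. We show, for a model of such targets, that neither answer is correct at strong coupling.

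**Contribution 1:** We find the speed-up of two strongly coupled chains up to constant factors, for wide one-dimensional targets whose roughness satisfies Assumptions 1 and 2 below. It is a fractional power of $\alpha$. The constants are uniform in the temperature, and the required size of $\alpha$ is of optimal order. The result extends to disjoint pairs of chains on product targets in any dimension.

**Contribution 2:** We identify the mechanism. The coupling moves the chains along level sets of their total energy, so that one climbs while the other descends. We prove sharp estimates for thin neighborhoods of these sets. The total energy is a sum of two functions of one variable, so it has infinite-range dependence and the usual percolation tools do not apply.

Notations: $c$ and $C$ are positive constants that depend only on the density $\nu$ and the profile $\sigma$ introduced below. We write $f\asymp g$ if $cg\le f\le Cg$. Points of the plane are $z=(x,y)$, and $e_1,e_2$ is the standard basis. A *cell* is a unit square with integer corners.

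## 2. Preliminaries

### 2.1. Two Skew-Coupled Chains

For two chains on the line, the dynamics of [2,3] is

$$dX_t=-(I+\alpha J)\begin{pmatrix}U'(X_t^{(1)})\\U'(X_t^{(2)})\end{pmatrix}dt+\sqrt{2\beta^{-1}}\,dw_t,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.\tag{1}$$

Its stationary distribution is $\pi\otimes\pi$, where $\pi\propto e^{-\beta U}$. Its *spectral gap* is the smallest real part of a non-zero eigenvalue of minus the generator on $L^2(\pi\otimes\pi)$. At $\alpha=0$ the chains are independent.

### 2.2. Rough Targets

We use a smooth well with bounded roughness added, a type of model that goes back to Zwanzig [4]:

$$U_R(x)=u(x)+\frac{x^2}{2R^2}.\tag{2}$$

**Assumption 1.** *(Heights) The heights $u_n=u(n)$, $n\in\mathbb Z$, are independent with a common even $C^1$ density $\nu$ on $(-1,1)$. For some $\kappa\ge1$,*

$$\nu(r)\asymp(1-|r|)^{\kappa-1},\qquad|\nu'(r)|\le\frac{C\nu(r)}{1-|r|}.$$

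**Assumption 2.** *(Interpolation) For $0\le r\le1$, $u(n+r)=(1-\sigma(r))u_n+\sigma(r)u_{n+1}$. Here $\sigma$ is an increasing Lipschitz bijection of $[0,1]$ with $\sigma(1-r)=1-\sigma(r)$.*

Examples are $\nu(r)\propto(1-r^2)^{\kappa-1}$, which is uniform for $\kappa=1$. If $\sigma$ is smooth and flat at both ends, then $U_R$ is smooth and dissipative and has a Lipschitz gradient. We put

$$p(s)=\mathbb P(u_0>1-s)\asymp s^\kappa\qquad(0<s\le1).$$

Both chains use the same realization of $u$. Let $m_R(\alpha)$ be the spectral gap of (1) with $U=U_R$.

### 2.3. The Homogenized Matrix

Let $v$ be an independent copy of $u$, and set

$$W(x,y)=u(x)-v(y),\qquad\rho=e^{-\beta W},\qquad A=\rho\,(I-\alpha J).$$

Since the heights are symmetric, $W$ describes the rough part of the total energy of two chains that are far apart. A field is *stationary* if it is covariant under integer shifts of $u$ and $v$. For such a field we write $\langle F\rangle=\mathbb E\int_{[0,1]^2}F$.

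For each $e\in\mathbb R^2$ there is a unique stationary square-integrable gradient $\nabla\Phi_e$ with $\langle\nabla\Phi_e\rangle=e$ and $\nabla\cdot A\nabla\Phi_e=0$. The homogenized matrix is defined by $\bar Ae=\langle A\nabla\Phi_e\rangle$ [5]. The law of $W$ is invariant under quarter turns, so

$$\bar A=D\,I+D_\perp J,\qquad\langle\rho|\nabla\Phi_e|^2\rangle=D|e|^2,\tag{3}$$

for two numbers $D=D(\alpha,\beta)$ and $D_\perp$.

## 3. Theoretical Analysis of the Speed-Up

### 3.1. The Speed-Up for Wide Targets

The first theorem identifies $D$ as the speed-up. It follows from standard homogenization and duality arguments.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\alpha\ge0$ and $\beta>0$,*

$$\frac{m_R(\alpha)}{m_R(0)}\longrightarrow D(\alpha,\beta)\quad\text{in probability as }R\to\infty.$$

*Moreover, $1\le D(\alpha,\beta)\le\sqrt{1+\alpha^2}$.*

The proof is in Appendix A.

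### 3.2. The Exact Order

Define

$$\gamma=\frac{5-\sqrt{17}}2,\qquad\delta=2-\gamma=\frac{\sqrt{17}-1}2,\qquad\theta=1-\frac1{2+\kappa\delta}.$$

The following is the main result.

**Theorem 2.** *Under Assumptions 1 and 2, there are constants $c,C$, depending only on $\nu$ and $\sigma$, such that*

$$c\,(\alpha\beta)^\theta\le D(\alpha,\beta)\le C\,(\alpha\beta)^\theta\qquad\text{whenever}\quad\alpha\ge C\max\{\beta^{-1},\beta^{1+\kappa\delta}\}.\tag{4}$$

*For uniform heights, $\theta=(7-\sqrt{17})/4$.*

Appendix B derives this from the two propositions of Section 4.

**Remark 1.** Neither threshold in (4) can be lowered in order. If $\alpha\beta\to0$, then $(\alpha\beta)^\theta\to0$ while $D\ge1$. If $\alpha\ge1$ and $\alpha/\beta^{1+\kappa\delta}\to0$, then $(\alpha\beta)^\theta/\alpha\to\infty$ while $D\le\sqrt2\,\alpha$.

**Remark 2.** The curvature of $U_R$ at its wells and barriers can be changed freely through $\sigma$, and this does not change $\theta$. The exponent depends only on how rare the extreme heights are. As $\kappa$ varies, it takes every value in $[(7-\sqrt{17})/4,1)$.

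**Remark 3.** The coupling multiplies the length of the drift by $\sqrt{1+\alpha^2}$. On these targets the limiting gain never exceeds that factor. At fixed $\beta$, the gain per unit of drift decays like $\alpha^{\theta-1}$.

### 3.3. Two Consequences

**Corollary 1.** *Let $N$ be even. Let the potential on $\mathbb R^d$ be a sum of $d$ independent potentials (2), one per coordinate, each satisfying Assumptions 1 and 2 with the same $\nu$ and $\sigma$. Couple $N$ chains by $\alpha J_0\otimes I_d$, where $J_0$ is block diagonal with blocks $J$. Then the ratio of the coupled to the uncoupled spectral gap converges in probability to $D(\alpha,\beta)$ as $R\to\infty$.*

The proof of Theorem 2 also applies to a passive tracer in two crossed random shear flows.

**Corollary 2.** *Under Assumptions 1 and 2, the effective diffusivity of $\Delta+P\,(v'(y),u'(x))\cdot\nabla$ is of order $P^\theta$ for $P\ge C$.*

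## 4. The Geometry behind the Exponent

Let $S_t=\{|W|<t\}$. We call a component of $S_t$ *large* if it contains a point with $\max(|u(x)|,|v(y)|)\ge1-t$, and *small* otherwise. Small components are bounded. The *width* of a set is the length of its projection on the $x$-axis.

We first give the heuristic, which follows the boundary-layer argument of Gruzinov, Isichenko and Kalda [6]. A level line with $|W|\approx h$ stops when one chain meets a height within $h$ of $\pm1$. Its diameter is therefore at most about $h^{-\kappa}$. The chains backtrack many times on the way, and the longest such lines have length about $h^{-\kappa\delta}$. In units where the noise has strength one, the flow traverses them in time $h^{-\kappa\delta}/(\alpha\beta)$, while the noise changes $W$ by $h$ in time $h^2$. These times agree at $h=(\alpha\beta)^{-1/(2+\kappa\delta)}$. The flux carried by this layer is $\alpha\beta h=(\alpha\beta)^\theta$.

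The proof rests on two estimates. The first controls the levels away from zero.

**Proposition 1.** *Under Assumptions 1 and 2, let $0<t\le1$ and $B=\{t/4<|W|<t\}$. For $z\in B$, let $r(z)$ be the width of its component in $B$, and let $\tilde r(z)$ be the width of its component in $\{|W|>t/4\}$. Let $\tilde B$ be the part of $B$ in large components of $S_t$. Then*

$$\langle r^2\mathbf 1_B\rangle+\langle\tilde r^2\mathbf 1_{\tilde B}\rangle\le C\,t^{1-\kappa\delta}.$$

The second says that the layer around level zero conducts no better than a network of channels of thickness $h$ and length $h^{-\kappa\delta}$.

**Proposition 2.** *Under Assumptions 1 and 2, for $0<h\le c$ there is a locally Lipschitz function $\phi$ on $S_h$ such that $\phi-x$ is stationary and*

$$\langle(\phi-x)^2\mathbf 1_{S_h}\rangle\le C\,h^{1-\kappa\delta},\qquad\langle|\nabla\phi|^2\mathbf 1_{S_h}\rangle\le C\,h^{1+\kappa\delta}.$$

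Two effects make Proposition 2 delicate. Thickening a level line creates shortcuts. Also, an unusually short ascent of $v$ creates a highly conducting row across the whole plane.

Appendix C introduces the Markov chain that produces $\gamma$. Appendices D and E prove the two propositions.

## 5. Related Work

### 5.1. Relation to Non-Reversible and Ensemble Methods

The optimal constant skew matrix is known for Gaussian targets [7]. For a fixed compact state space, Franke et al. [8] describe the limit of the gap under growing drift. For a fixed potential at low temperature, transition rates are governed by the perturbed Hessian at saddles [9,10]. Here the number of wells tends to infinity first, and the gain depends on level lines that pass many wells.

Other recent work designs mixing drifts [11] or optimizes the perturbation after discretization [12]. For the ensemble coupling, [2,3] give comparisons with uncoupled chains and expansions for small $\alpha$. We know of no earlier determination of its strong-coupling order on a rough target.

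### 5.2. Relation to Enhanced Diffusion and Random Level Sets

In periodic cellular flows, the effective diffusivity grows like the square root of the flow strength [13,14]. For random stream functions with short-range dependence, the exponent $10/13$ was predicted in [6]. Fannjiang and Papanicolaou [15] derived it from variational principles under percolation hypotheses. Inequality (A1) below is a form of their principles, and the use of test functions adapted to level lines also follows their work. Skew dynamics in planar random landscapes has recently been studied by simulation [16]. Our field $W$ lies outside the short-range setting, and Corollary 2 gives a continuum of exponents.

The number $\sqrt{17}$ appears in Pete's work on corner percolation [17], which concerns level lines of a sum of two simple random walks. Our $\gamma$ is twice his diameter exponent. Level sets of additive Brownian motion have been explored through growing rectangles by Dalang, Walsh and Mountford; see [18]. Our exploration is in that spirit, but it must also control thickened level sets. The proof of Lemma A4 follows a familiar argument for negative moments in branching processes [19].

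## 6. Conclusions

Under Assumptions 1 and 2 and in the limit of a wide well, strong skew coupling of two chains increases the spectral gap by a factor of order $(\alpha\beta)^\theta$. This gain is unbounded in $\alpha$, although it is absent for the Gaussian well alone. It is also sublinear, although the saddle eigenvalue grows linearly.

We have not treated time discretization, asymmetric heights, or couplings that link more than two chains. For $1\ll\alpha\ll\beta^{1+\kappa\delta}$ we prove only the bounds of Theorem 1.

## Appendix A. Proofs of Theorem 1 and Corollary 1

We use the following facts about bounded, uniformly elliptic matrix fields [5,20].

- On a bounded domain, H-convergence is metrizable and sequentially compact, and H-limits are local.
- Suppose $A_R$ H-converges to $\bar A$, $f_R\rightharpoonup f$ in $H^1_{\rm loc}$, and $\nabla\cdot A_R\nabla f_R$ is bounded in $L^2_{\rm loc}$. Then $A_R\nabla f_R\rightharpoonup\bar A\nabla f$.
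- If $A$ is stationary and ergodic, then $A(R\,\cdot)$ H-converges to $\bar A$ almost surely.

**The coefficients.** Put $\rho_R(x,y)=e^{-\beta(u(Rx)+u(Ry))}$ and $A_R=\rho_R(I-\alpha J)$. By the ergodic theorem in each variable, $\rho_R$ converges weakly-$*$ to $\bar\rho=\langle\rho\rangle$ almost surely.

On a closed rectangle disjoint from the diagonal, $A_R$ has the law of $A(R\,\cdot)$ for large $R$. It therefore H-converges to $\bar A$ in probability there. Every sequence $R\to\infty$ has a subsequence along which this convergence holds almost surely on all such rational rectangles. The diagonal is a null set, so compactness and locality give H-convergence on every bounded domain. We work along this subsequence.

**The spectrum.** Let $\omega(z)=e^{-\beta|z|^2/2}$. After rescaling space by $R$, the eigenvalues of minus the generator are $\lambda/(\beta R^2)$, where

$$-\nabla\cdot(\omega A_R\nabla f)=\lambda\,\omega\rho_Rf.$$

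Testing with $\bar f$ gives $|\mathrm{Im}\,\lambda|\le\alpha\,\mathrm{Re}\,\lambda$. Define $T_Rk=f$ by

$$-\nabla\cdot(\omega A_R\nabla f)+\omega\rho_Rf=\omega\rho_Rk,$$

and define $T$ in the same way from $\bar A$ and $\bar\rho$. The operators $T_R$ are uniformly bounded from $L^2(\omega)$ to $H^1(\omega)$, which embeds compactly in $L^2(\omega)$. Thus they are collectively compact. By the second fact above, every limit point of $T_Rk$ solves the limiting equation, so $T_Rk\to Tk$.

Under pointwise, collectively compact convergence, non-zero eigenvalues converge with their multiplicities [21]. The sector bound confines all $\lambda$ with bounded real part to a compact set. Hence the gaps converge.

The limit is an Ornstein–Uhlenbeck operator with eigenvalues

$$\lambda=\beta\bar\rho^{-1}\big((n+n')D+i(n-n')D_\perp\big),\qquad n,n'\ge0.$$

Therefore $R^2m_R(\alpha)\to D(\alpha,\beta)/\bar\rho$ in probability.

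**The bounds.** At $\alpha=0$ we have $\nabla\Phi_{e_1}=e^{\beta u}e_1/\langle e^{\beta u}\rangle$, so $D(0,\beta)=\langle e^{\beta v}\rangle/\langle e^{\beta u}\rangle=1$.This gradient minimizes $\langle\rho|\nabla\Phi|^2\rangle$ among gradients with mean $e_1$. By (3), $D\ge1$ for every $\alpha$.

By planar duality, $A^\top/\det A$ has homogenized matrix $\bar A^\top/\det\bar A$ [22]. Since $-W$ has the law of $W$, this field has the law of $A^\top/(1+\alpha^2)$, whose homogenized matrix is $\bar A^\top/(1+\alpha^2)$. Thus $D^2+D_\perp^2=1+\alpha^2$. This proves Theorem 1.

In Corollary 1, the dynamics splits into $dN/2$ independent systems of the form (1). Its gap is the smallest of their gaps, and $R^2$ times each of these has the same limit. □

## Appendix B. Proofs of Theorem 2 and Corollary 2

### Appendix B.1. A Variational Inequality

Put $\psi=\alpha(1-\rho)$, so that $A+\alpha J=\rho I+\psi J$. For $f,g$ with stationary square-integrable gradients, set

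$$\mathcal Q(f,g)=\big\langle\rho|\nabla f|^2+\rho^{-1}|\nabla g-\psi\nabla f|^2\big\rangle.$$

The fields $(\rho I+\psi J)\nabla\Phi_e$ and $J\nabla\Phi_e$ are divergence-free. The mean of the product of a stationary gradient and a stationary divergence-free field is the product of their means [5]. Hence

$$\langle\nabla f\rangle\cdot(\bar A+\alpha J)e-\langle\nabla g\rangle\cdot Je=\big\langle\rho\nabla f\cdot\nabla\Phi_e-(\nabla g-\psi\nabla f)\cdot J\nabla\Phi_e\big\rangle.$$

For $|e|=1$, the right side is at most $\sqrt{2D\mathcal Q}$ in absolute value, by (3). Taking $e=e_1$ and $e=e_2$ gives

$$\begin{aligned}D&\le2\mathcal Q(f,g)&&\text{if }\langle\nabla f\rangle=e_1,\ \langle\nabla g\rangle=0,\\D^{-1}&\le2\mathcal Q(f,g)&&\text{if }\langle\nabla f\rangle=0,\ \langle\nabla g\rangle=e_1.\end{aligned}\tag{A1}$$

We also note that a stationary function with square-integrable gradient has mean gradient zero. This is clear for bounded functions and follows in general by truncation.

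### Appendix B.2. Test Functions

Let $P=\alpha\beta$, $h=P^{-1/(2+\kappa\delta)}$ and $t_j=2^jh$. Let $n$ be the largest integer with $t_n\le\min(1,\beta^{-1})$. The condition in (4) makes $h$ small and $n\ge1$. On $S_{t_n}$, viewing $\psi$ as a function of $W$, we have

$$\rho\asymp1,\qquad\psi'\asymp P,\qquad|\psi|\le CP|W|,\qquad|\psi''|\le CP/t_n.$$

Define the bands

$$B_0=S_h,\qquad B_j=\{t_j/4<|W|<t_j\}\quad(0<j<n),\qquad B_n=\{|W|>t_n/4\}.$$

Take a smooth partition of unity $\chi_j(W)$ subordinate to them, with $|\chi_j'|\le C/t_j$ and $|\chi_j''|\le C/t_j^2$. Let $\phi_0$ be the function from Proposition 2. For $j\ge1$, let $\phi_j$ on each component of $B_j$ be the infimum of $x$ over that component. This is finite, because the component cannot cross both a peak and a valley of $u$ that are sufficiently close to $\pm1$. Set

$$F=\sum_j\chi_j\phi_j,\qquad G=\sum_j\frac{\chi_j'}{\psi'}\phi_j.$$

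Then $F-x$ and $G$ are stationary, and $\nabla F=G\nabla\psi+\chi_0\nabla\phi_0$. We use the pairs

$$(f_1,g_1)=(F+\psi G,\ \psi^2G),\qquad(f_2,g_2)=(-G,\ F-\psi G).$$

Differentiation gives

$$\nabla g_1-\psi\nabla f_1=-\psi\chi_0\nabla\phi_0,\qquad\nabla g_2-\psi\nabla f_2=\chi_0\nabla\phi_0.\tag{A2}$$

All four functions are locally constant on $\{|W|>t_n/2\}$. Since $\sum_j\chi_j'=0$, we may replace $\phi_j$ by $r_j=\phi_j-x$ in every term containing a derivative of $\chi_j$ and no derivative of $\phi_j$. On $S_{t_n}$ this gives

$$\begin{aligned}|\nabla f_1|&\le C\sum_j\frac{|r_j|}{t_j}\mathbf 1_{B_j}+C|\nabla\phi_0|\mathbf 1_{B_0},\\|\nabla f_2|&\le\frac C{Ph}\Big(\sum_j\frac{|r_j|}{t_j}\mathbf 1_{B_j}+|\nabla\phi_0|\mathbf 1_{B_0}\Big).\end{aligned}\tag{A3}$$

We make one modification. The outer boundary of a small component of $S_{t_n}$ is connected and lies in $\{|W|=t_n\}$, so the four functions are constant on it. For each outermost small component, replace the functions on the enclosed region by these constants.

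Outermost components exist. Indeed, nested small components lie in one bounded rectangle on which $|u|,|v|<1-t_n$, and each cell meets at most one component. The modification preserves stationarity, and each gradient either stays the same or becomes zero. All gradients now vanish outside the large components of $S_{t_n}$.

### Appendix B.3. The Estimate

Let $\tilde S$ be the union of those large components. Propositions 1 and 2 give

$$\sum_jt_j^{-2}\langle r_j^2\mathbf 1_{B_j\cap\tilde S}\rangle\le Ch^{-1-\kappa\delta},\qquad\langle|\nabla\phi_0|^2\mathbf 1_{B_0}\rangle\le Ch^{1+\kappa\delta}.$$

The bands have bounded overlap, and $Ph=h^{-1-\kappa\delta}=P^\theta$. By (A2) and (A3),

$$\mathcal Q(f_1,g_1)\le CP^\theta,\qquad\mathcal Q(f_2,g_2)\le CP^{-\theta}.$$

Now (A1) proves Theorem 2. For Corollary 2, use the same argument with the matrix $I+PWJ$. That is, take $\rho=1$ and $\psi=PW$, and let $n$ be maximal with $t_n\le1$. □

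## Appendix C. An Exploration of the Level Sets

Take four independent sequences with independent terms of density $\nu$. Call two of them $u$-sequences and two of them $v$-sequences. They will be the heights met on moving away from a cell in the four directions.

Fix $h>0$ and $|t|\le h$. At a point $(a,b)$ with $a<0<b$, the $u$-sequences have the *window* $[a,b]$, and the $v$-sequences have the window $[a-t,b-t]$. The *exit* of a sequence is its first term outside its window. Its type is *high* or *low*. The point $(a,b)$ is:

- *balanced* if the two $u$-exits have different types, and so do the two $v$-exits;
- *$t$-blocked* if both $u$-exits have one type and both $v$-exits have the other;
- *strongly $t$-blocked* if, in addition, each exit is more than $2h$ from its window.

Let $\square(s',s)$ be the set of points with $1+a\in(s,s']$ and $1-b\in(s,s']$.

**Lemma A1.** *There is a constant $M_0\ge4$ with the following property. Let $M_0h\le s<s'\le1/2$, $\square=\square(s',s)$ and $q=(p(s)/p(s'))^\gamma$.*

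*(a) The probability that $\square$ has no strongly $t$-blocked point is at most $Cq$.*

*(b) The probability that $\square$ has a $t$-blocked point but no strongly $t$-blocked point is at most $C(h/s)q$.*

*(c) Let $t=0$. Condition on the four first terms being exits at $(-1+s',1-s')$, with prescribed balanced types. With probability at least $cq$, $\square$ has no $0$-blocked point and $(-1+s,1-s)$ is balanced.*

**Proof.** *The clock.* At $(a,b)$, reveal the terms before the exits and the types of the exits. This information increases with the window. Given it, the exits are independent with law $\nu$ conditioned on their types, and later terms are independent with law $\nu$. Thus the types form a Markov process when we enlarge the windows in an adapted way. Put

$$\tau(a,b)=\log\Big(\frac1{p(1+a)}+\frac1{p(1-b)}\Big).$$

A $u$-exit is high with probability $e^{-\tau}/p(1+a)$. When $b$ increases, a low exit stays low. It follows that a high $u$-exit becomes low at rate exactly one per unit of $\tau$. Likewise, when $a$ decreases, a low $u$-exit becomes high at rate one.

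The $v$-exits obey the same rule with the clock $\tau(a-t,b-t)$. Let

$$\varepsilon=he^{\tau/\kappa}\asymp\frac h{\min(1+a,1-b)}.$$

We have $\partial_b\tau=\nu(b)e^{-\tau}/p(1-b)^2$, and a similar formula holds in $a$. By Assumption 1, shifting the window by $t$ changes these derivatives by a factor $1+O(\varepsilon)$. So the $v$-exits flip at rate $1+O(\varepsilon)$ per unit of $\tau$, and at rate one if $t=0$.

*The exploration.* Start at $(-1+s',1-s')$, with clock value $\tau_0$. Increasing $b$ is allowed if there are a high $u$-exit and a high $v$-exit. Decreasing $a$ is allowed if there are a low $u$-exit and a low $v$-exit. At an unblocked point, at least one move is allowed. We make it, preferring to increase $b$.

A path of allowed moves cannot pass a blocked point $(a_*,b_*)$ in either coordinate. Indeed, the two sequences whose exits are low at $(a_*,b_*)$ also have low exits at $(a,b_*)$ for all $a\ge a_*$. This forbids increasing $b$ there. The same reasoning applies to $a$.

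At an unblocked point, let $n\in\{2,3,4\}$ count the exits on the side being moved. Balanced means $n=2$. For $t=0$, the transition rates are

$$2\xrightarrow{\ 2\ }3,\qquad3\xrightarrow{\ 2\ }2,\qquad3\xrightarrow{\ 1\ }\text{blocked},\qquad4\xrightarrow{\ 4\ }3.$$

On $\{2,3\}$, the generator killed upon blocking is

$$\begin{pmatrix}-2&2\\2&-3\end{pmatrix},\tag{A4}$$

and its top eigenvalue is $-\gamma$. An eigenfunction on $\{2,3,4\}$ is

$$k(2)=1,\qquad k(3)=1-\gamma/2,\qquad k(4)=\frac{4k(3)}{4-\gamma}.$$

Its values lie in $[3/4,1]$.

*Proof of (a).* Extend the exploration as follows. At a strongly blocked point, kill it. At any other blocked point, jump to $(a-2h,b+2h)$. Stop upon leaving $\square$. At a blocked point, the conditional probability of not being killed is at most $C\varepsilon$. A jump increases $\tau$ by at most $C$. Whether we jump is determined by the information revealed at the new point, so the Markov property is preserved.

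Set $\tilde k=k(n)$ at unblocked points and $\tilde k=C_1\varepsilon$ at blocked points. Set $\tilde k=0$ after killing and $\tilde k=1$ after a jump out of $\square$. Consider

$$\mathcal M=e^{\gamma\tau-C_2\varepsilon}\,\tilde k.$$

Choose $C_1$ large, then $C_2$ large, and then $M_0$ so large that $C_1\varepsilon,C_2\varepsilon\le1$ throughout.

At a blocked point, the expected next value of $\mathcal M$ is at most $C\varepsilon e^{\gamma\tau-C_2\varepsilon}\le\mathcal M$. At an unblocked point, its drift is at most

$$e^{\gamma\tau-C_2\varepsilon}\,\varepsilon\Big(C(1+C_1)-\frac{3C_2}{4\kappa}\Big)\le0.$$

So $\mathcal M$ is a nonnegative supermartingale. It starts below $Cp(s')^{-\gamma}$. If $\square$ has no strongly blocked point, the exploration leaves $\square$ with $\mathcal M\ge cp(s)^{-\gamma}$. This proves (a).

*Proof of (b).* On the event in (b), the exploration meets a blocked point in $\square$ and later leaves $\square$ alive. Let $\tau_1$ be the clock value at its first blocked point in $\square$. Optional stopping from $\tau_1$ bounds the probability by

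$$Cp(s)^\gamma\,\mathbb E\big[\varepsilon(\tau_1)e^{\gamma\tau_1};\ \tau_1<\infty\big].$$

The supermartingale also shows that the probability of reaching clock value $\tau$ unblocked is at most $Ce^{-\gamma(\tau-\tau_0)}$. The blocking rate is bounded. Hence the expectation is at most

$$Ce^{\gamma\tau_0}\Big(\varepsilon(\tau_0)+\int_{\tau_0}^{\log(2/p(s))}he^{\tau/\kappa}\,d\tau\Big)\le Ce^{\gamma\tau_0}\frac hs.$$

*Proof of (c).* Run the original exploration until $\tau=\max\{\tau_0,\log(1/p(s))\}$. By (A4), with probability at least $cq$ it has not been blocked and is now balanced. It is still in $\square$. Move from there to $(-1+s,1-s)$. The clock increases by at most $\log2$, so with probability at least $1/4$ no exit flips. On this event all moves were allowed, and so $\square$ has no blocked point. □

## Appendix D. Proof of Proposition 1

Fix $0<h\le1$. Let $\mathcal K$ be the component of $S_h$ that meets the cell $[0,1]^2$, or the empty set if there is none. Let $\mathrm{rad}=\sup_{z\in\mathcal K}\|z\|_\infty$, with value zero in the empty case. For $h\le s\le1$, let $E_s$ be the event that $\mathcal K$ contains a point with $\max(|u|,|v|)\ge1-s$.

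For each of $u$ and $v$, and in each of the directions $n\ge2$ and $n\le-1$, take the first index whose height has absolute value at least $1-s$. Let $L_s$ be the largest absolute value of these four indices. Let $\mathcal G_s$ be generated by the heights up to and including them. Then $E_s\in\mathcal G_s$. Put $\Lambda_s=L_s$ on $E_s$, and $\Lambda_s=\mathrm{rad}$ otherwise.

**Lemma A2.** *Let $\mathcal F$ be generated by a fixed finite set of heights that includes $u_0,u_1,v_0,v_1$. Let $\eta$ be the smallest distance from these heights to $\{-1,1\}$. Then*

$$\mathbb P(E_s\mid\mathcal F)\le C\,p(s)^\gamma p(\eta)^{-\gamma}.\tag{A5}$$

*If $\mathcal F$ is generated by these four heights alone, then also*

$$\mathbb E[\Lambda_s^2\mid\mathcal F]\le C\,p(s)^{-\delta}p(\eta)^{-\gamma}.\tag{A6}$$

**Proof.** For (A5), we may assume $\eta/2>M_0s$. Apply Lemma A1(a) with $t=0$ and $\square(\eta/2,M_0s)$ to the four outgoing sequences, with the revealed heights removed. The removed heights lie in every window, so they do not affect the exits.

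Suppose $(a,b)$ is strongly blocked, say with low $u$-exits. Let $I$ and $I'$ be the maximal intervals around $[0,1]$ on which $u\ge a-2h$ and $v\le b+2h$, respectively. Then $u\le b$ on $I$ and $v\ge a$ on $I'$. Hence $W\le-2h$ on $\partial(I\times I')$. So $\mathcal K\subset I\times I'$, where $|u|,|v|<1-s$, and $E_s$ fails. This proves (A5).

For (A6), let $r_i=\max(2^{-i},s)$. Since $\mathrm{rad}\le L_{r_i}$ outside $E_{r_i}$,

$$\Lambda_s\le2+\sum_{i:\,r_i>s}(L_{r_{i+1}}-L_{r_i})\mathbf 1_{E_{r_i}}.$$

Given $\mathcal G_{r_i}$, the increment is dominated by the maximum of four geometric variables with mean at most $C/p(r_i)$. By (A5), the conditional $L^2$ norm of the $i$-th term is at most $Cp(r_i)^{-\delta/2}p(\eta)^{-\gamma/2}$. Summing gives (A6). □

The variable $2p(1-|u_0|)$ is uniform on $(0,1)$, and $\gamma<1$. Thus $p(1-|u_0|)^{-\gamma}$ is integrable. Also, $u(x)$ and $v(y)$ are independent and have densities bounded by $2\|\nu\|_\infty$.

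Bound $p(\eta)^{-\gamma}$ by a sum over the four heights. In each term, integrate first over the landscape to which that height does not belong. For $z\in[0,1]^2$ this gives

$$\mathbb E\big[p(\eta)^{-\gamma};\ |W(z)|<h\big]\le Ch.$$

Consequently, if $T\ge0$ satisfies $\mathbb E[T^2\mid\mathcal G_h]\le Cp(h)^{-2}$, then

$$\mathbb E\big[(\Lambda_h+T\mathbf 1_{E_h})^2;\ |W(z)|<h\big]\le Ch\,p(h)^{-\delta}.\tag{A7}$$

**Proof of Proposition 1.** Take $h=t$. On $\{W>t/4\}$ we have $u>-1+t/4$, and on $\{W<-t/4\}$ we have $u<1-t/4$. Let $T$ be the number of further steps beyond the indices revealed by $\mathcal G_t$ needed to see, in both directions, a height of $u$ below $-1+t/4$ and one above $1-t/4$. Then $\mathbb E[T^2\mid\mathcal G_t]\le Cp(t)^{-2}$. On the unit cell, both $r\mathbf 1_B$ and $\tilde r\mathbf 1_{\tilde B}$ are at most $2(\Lambda_t+T\mathbf 1_{E_t})$. Apply (A7). □

## Appendix E. Proof of Proposition 2

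Throughout, $M\ge M_0$ is a sufficiently large constant, and $h$ is small compared with $1/M$.

### Appendix E.1. Legs, Crossings and Gates

Let $Mh\le s\le1/8$ and $b=1-s$. A *$v$-leg* at scale $s$ is a string of consecutive heights of $v$ that starts below $-b$ and ends above $b$, and whose other terms lie in $[-b,b]$. These other terms form its *interior*. A *$u$-leg* starts below $-b-h$, ends above $b+h$, and has its interior in $[-b+h,b-h]$. Mirror images are called *descending* legs, and all definitions apply to them by reflection.

A leg of either kind starts at a given index with probability $\asymp p(s)$. Given this event, its interior is an independent $\nu$-sequence stopped before its first term outside the allowed interval. A *random pair* consists of a $u$-leg and a $v$-leg with independent interiors of these laws.

To a pair we attach the rectangle $Q=[x_0,x_1]\times[y_0,y_1]$. Its sides lie in the first and last steps of the legs and are determined by

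$$u(x_0)=-b-h,\quad u(x_1)=b+h,\qquad v(y_0)=-b,\quad v(y_1)=b.$$

The set $S_h$ meets $\partial Q$ in exactly two intervals. One is at the left end of the bottom side, within the first step of $u$. The other is at the right end of the top side, within the last step. They split the rest of $\partial Q$ into an arc where $W\ge h$ and an arc where $W\le-h$.

A *crossing* is a rectifiable path in $S_h\cap Q$ joining the two intervals. A crossing exists. Otherwise a connected subset of $Q\setminus S_h$ would join the two arcs, and $W$ would change sign on it without vanishing.

A cell is a *gate* of the pair if two conditions hold:

- both $u$ and $v$ run across $[-3/4,3/4]$ in the cell;
- for every $|r|\le1/4$, every crossing visits a point of the cell where $v=r$.

Let $\mathcal N$ be the number of gates. Let $\ell$ be the number of steps the $u$-leg takes to exceed $1/2$. For a random pair, $\ell$ has uniformly geometric tails. Both $\mathcal N$ and $\ell$ depend only on the interiors, because changing an end height only reparametrizes an end step.

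A *weight* is a bounded Borel function $\mu\ge0$ on $Q$ whose integral along every crossing is at least one. Its *cost* is $\int_{S_h\cap Q}\mu^2$. Every pair has an explicit weight with

$$\text{cost}\le ChY,\qquad Y=\frac\ell{1+\mathcal N}.\tag{A8}$$

If $\mathcal N\ge1$, take $\mu=2|v'(y)|/\mathcal N$ on the gates and zero elsewhere. In one step of $v$ and for fixed $x$, we have $\int|v'|\mathbf 1_{S_h}\,dy\le2h$. So the cost is at most $Ch/\mathcal N$.

If $\mathcal N=0$, let $\bar v(y)=\max_{[y_0,y]}v$, and let $x_*$ be the first point of $[x_0,x_1]$ where $u=1/2$. Take $\mu=\bar v'(y)\mathbf 1_{\{x\le x_*\}}$. By the time a crossing first reaches $x_*$, $\bar v$ has risen from $-b$ to at least $1/4$. So $\mu$ is a weight. Since $\bar v=v$ almost everywhere on $\{\bar v'\ne0\}$, its cost is at most $Ch\ell$.

### Appendix E.2. Many Gates with Positive Probability

**Lemma A3.** *For a random pair at scale $s$, $\mathbb P(\mathcal N\ge c\,p(s)^{-\delta})\ge c$.*

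**Proof.** Write $p=p(s)$. We work with the two-sided sequences and allow descending legs.

*First moment.* Apply Lemma A1 to $(u_n)_{n\ge1}$, $(u_{-n})_{n\ge0}$ and the corresponding sequences for $v$. Let $\mathcal E$ be the event that:

- $u_0,v_0<-3/4$ and $u_1,v_1>3/4$;
- $\square(1/4,s+h)$ has no $0$-blocked point;
- $(-b+h,b-h)$ is balanced for $t=0$, with four exits of absolute value greater than $b+h$.

Given the types of those exits, the last requirement has probability $(p(s-h)/p(s+h))^4\ge1/2$. Lemma A1(c) therefore gives $\mathbb P(\mathcal E)\ge cp^\gamma$.

On $\mathcal E$, the cell $[0,1]^2$ belongs to a pair, with rectangle $Q$. Also, almost surely on $\mathcal E$, the larger set $\square(1/2,s)$ has no $0$-blocked point. The first condition excludes points $(a,b')$ with $a>-3/4$ or $b'<3/4$. The last condition shows that enlarging a window from $\pm(b-h)$ to $\pm b$ changes no exit.

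Let $z^+$ and $z^-$ be the points of the cell where $(u,v)$ equals $(3/4,-3/4)$ and $(-3/4,3/4)$. Let $K^\pm$ be the component of $\{\pm W>h\}$ containing $z^\pm$.

If both $K^+$ and $K^-$ meet $\partial Q$, the cell is a gate. To see this, fix $|r|\le1/4$ and join $z^+$ to $z^-$ by a vertical segment, a horizontal segment on which $v=r$, and another vertical segment. Extend this path to $\partial Q$ within $K^+$ and $K^-$. It joins the two arcs of $\partial Q$, so every crossing meets it. This can happen only on the horizontal segment.

Suppose instead that $K^+$ does not meet $\partial Q$. Let the open intervals $I,I'$ be its projections. We claim that

$$W\le h\quad\text{on }\partial(I\times I').\tag{A9}$$

Assume that $W(x',y')>h$ for an endpoint $x'$ of $I$ and some $y'\in I'$. Choose $x''\in I$ so close to $x'$ that $W(\cdot,y')>h$ between them. Take a path in $K^+$ from ordinate $y'$ to abscissa $x''$, and let $y_*$ minimize $v$ along it. At ordinate $y_*$, take the horizontal segment over the projection of this path, extended to $x'$. It lies in $\{W>h\}$ and meets the path. Hence $x'\in I$, a contradiction. The other sides are treated in the same way, which proves (A9).

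Put $b_*=\max_{\bar I}u$ and $a_*=h+\min_{\bar I'}v$. By (A9), $u\le a_*$ at both ends of $I$, and $v\ge b_*-h$ at both ends of $I'$. The two extrema are therefore interior heights of the legs, so $(a_*,b_*)\in\square(1/2,s+h)$ almost surely. Almost surely no difference $u_i-v_j$ equals $h$. It follows that the $u$-exits at $(a_*,b_*)$ are low and the $v$-exits, for $t=h$, are high. Thus this point is $h$-blocked. Similarly, if $K^-$ does not meet $\partial Q$, there is a $(-h)$-blocked point.

On $\mathcal E$, however, $\square(1/2,s+h)$ has no strongly $(\pm h)$-blocked point. The union of the two windows of such a point would be the window of a $0$-blocked point in $\square(1/2,s)$. By Lemma A1(b),

$$\mathbb P(\mathcal E,\ \text{the cell is not a gate})\le Cp^\gamma/M.$$

If the cell is a gate, then $E_s$ holds. By (A6), $\mathbb P(E_s,\ 2L_s>K/p)\le Cp^\gamma/K^2$. Call a pair *short* if both legs have at most $K/p$ steps. For large constants $K$ and $M$, we obtain

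$$\mathbb P([0,1]^2\text{ is a gate of a short pair})\ge cp^\gamma.\tag{A10}$$

*Second moment.* For $1\le r\le K/p(h)$, apply (A5) and (A6) at a scale $s'\ge h$ with $p(s')\asymp1/r$. This gives

$$\mathbb P(\mathrm{rad}>r)\le Cr^{-\gamma}.\tag{A11}$$

For integer $r$, this event depends only on the heights with $|n|\le r$. Let $\eta_r$ be the smallest distance from those heights to $\{-1,1\}$. Then

$$\mathbb E\big[p(\eta_r)^{-\gamma};\ \mathrm{rad}>r\big]\le C.\tag{A12}$$

Indeed, summing over those heights $\xi$,

$$p(\eta_r)^{-\gamma}\le r^\gamma+\sum_\xi p(1-|\xi|)^{-\gamma}\mathbf 1_{\{p(1-|\xi|)<1/r\}}.$$

Each summand has mean at most $Cr^{\gamma-1}$. A height with index $|n|\ge2$ is independent of $\{\mathrm{rad}>|n|-1\}$. So (A11) bounds the left side of (A12) by $C+Cr^{\gamma-1}\sum_{n=1}^rn^{-\gamma}\le C$.

Suppose now that $[0,1]^2$ and its translate by $(i,j)$ are gates of the same short pair. Let $r=\lfloor\min(|i|,|j|)/3\rfloor$, and assume $r\ge2$. Then $E_s$ holds, and $\{\mathrm{rad}>r\}$ holds around each cell. The latter two events depend on disjoint sets of heights. Condition on both sets and apply (A5), then (A11) and (A12). The probability is at most $Cp^\gamma r^{-\gamma}$. For $r<2$, use (A5) alone. Since $\gamma<1$, the sum over $|i|,|j|\le K/p$ is at most $Cp^{2\gamma-2}$.

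Pairs have density $\asymp p^2$ in the plane. By stationarity, (A10) and the last bound give, for a random pair,

$$\mathbb E[\mathcal N;\ \text{short}]\ge cp^{-\delta},\qquad\mathbb E[\mathcal N^2;\ \text{short}]\le Cp^{-2\delta}.$$

The Paley–Zygmund inequality completes the proof. □

### Appendix E.3. A Negative Moment

Put $s_0=Mh$ and $p_k=2^kp(s_0)$. Define $s_k$ by $p(s_k)=p_k$, and let $b_k=1-s_k$. We use $0\le k\le\bar k$, where $\bar k$ is the last index with $s_k\le1/8$. Thus $p_{\bar k}\asymp1$ and $s_{k+1}-s_k\ge cMh$. Legs at scale $s_k$ are said to have *rank* $k$.

For $j\ge k$, the *$j$-skeleton* of a leg of rank $k$ is the ordered list of its heights that are not allowed in an interior of rank $j$. Positions are not recorded. Given the skeleton, the strings between its entries are independent interiors of rank $j$. An *ascent* is a negative entry followed by a positive one.

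A $v$-leg *splits* at rank $j$ if its $j$-skeleton has at least two ascents. A $u$-leg *splits* at rank $j$ if, in addition, the first and last ascents delimit $u$-legs of rank $j$.

Suppose both legs of a pair split at rank $j$. The two first ascents then form a pair of rank $j$, and so do the two last ascents. Given the skeletons, these are independent random pairs. Moreover,

$$\text{every crossing contains a crossing of each of these two pairs.}\tag{A13}$$

To prove this, let $[x_0,x_1]\times[y_0,y_1]$ be the rectangle of the first pair. Within the original legs, $v\le b_j$ before $y_1$, and $u\le b_j-h$ before $x_0$. A crossing starts to the left of $x_1$. It cannot reach $x_1$ before it first reaches $y_1$, since $W\ge h$ there. When it first reaches $y_1$, we have $u>b_j-h$, so $x>x_0$. Since its preceding visit to $y_0$, it cannot have touched $x=x_0$, where $W\le-h$. This part of the path crosses the first pair. The last pair is symmetric.

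**Lemma A4.** *For a random pair of rank $k$, $\mathbb E[Y^{1/2}]\le Cp_k^{\delta/2}$.*

**Proof.** Let $j_*$ be the first rank in $(k,\bar k]$ at which both legs split, with $j_*=\infty$ if there is none. It is a stopping time for the skeletons. We first show that

$$\mathbb P(j_*>j)\le C2^{-(j-k)}\qquad(k\le j\le\bar k).\tag{A14}$$

The interior of a $j$-skeleton has geometric length, with parameter $\asymp2^{-(j-k)}$, and independent fair signs. It has only one ascent exactly when its signs are nondecreasing. This has probability at most

$$C2^{-(j-k)}\sum_{n\ge0}(n+1)2^{-n}\le C2^{-(j-k)}.\tag{A15}$$

Suppose both $j$-skeletons have two ascents, but the $u$-leg splits at none of the next $2\lceil\kappa\rceil$ ranks. For each such rank $i$, some height satisfies $\big||u_n|-b_i\big|\le h$. It lies either before the first height above $b_j$ or after the last height below $-b_j$. These bands are disjoint, so one end of the leg contains at least $\lceil\kappa\rceil$ such heights.

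A height lies in one of the bands with probability at most $C(h/s_j)p_j$, and exceeds $b_j$ with probability $p_j$. The event therefore has probability at most $C(h/s_j)^{\lceil\kappa\rceil}\le C2^{-(j-k)}$. This proves (A14).

Put $Z_k=p_k^{-\delta}/(1+\mathcal N)$. By (A13), gates of the two smaller pairs are gates of the original pair. On $\{j_*=j\}$, therefore,

$$Z_k\le2^{(j-k)\delta}\min(Z_j',Z_j''),\tag{A16}$$

where $Z_j',Z_j''$ are conditionally independent copies of $Z_j$. In all cases, $Z_k\le C2^{(\bar k-k)\delta}$.

Let $\Psi(L)=\sup_{h,k}\mathbb P(Z_k>L)$. Lemma A3 gives $\Psi(\infty)<1$. For fixed $i$ and all large $L$, (A14), (A16) and the deterministic bound give

$$\Psi(L)\le C2^{-i}+\Psi(2^{-i\delta}L)^2.$$

Letting $L\to\infty$ and then $i\to\infty$ yields $\Psi(\infty)\le\Psi(\infty)^2$. Thus $\Psi(\infty)=0$.

For fixed $h$, let $m=\max_k\mathbb E[Z_k^{3/5}]$, which is finite. We have

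$$\mathbb E[\min(Z_j',Z_j'')^{3/5}]\le L^{3/5}+\Psi(L)m.$$

Since $3\delta/5<1$, summing (A16) with the help of (A14) gives

$$m\le C\big(1+L^{3/5}+\Psi(L)m\big).$$

Choose $L$ with $C\Psi(L)\le1/2$. Then $m\le C$, uniformly in $h$. Finally, Hölder's inequality gives

$$\mathbb E[Y^{1/2}]\le\mathbb E[\ell^3]^{1/6}\,\mathbb E[(1+\mathcal N)^{-3/5}]^{5/6}\le Cp_k^{\delta/2}.\qquad\square$$

### Appendix E.4. Averaging over All Rows

We need the mean cost, whereas Lemma A4 controls only its square root. We may choose which $u$-legs to use, but every $v$-leg must be included.

Call a $u$-leg of rank $k<\bar k$ *rich* if it splits at rank $k+1$. Every $u$-leg of rank $\bar k$ is also called rich. Fix a large constant $K_1$. A $u$-leg of rank $0$ is *good* if:

- its interior has between $K_1/p_0$ and $2K_1/p_0$ terms;
- for every $0\le k\le\bar k$, it contains at least $2^k$ rich legs of rank $k$.

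**Lemma A5.** *A random $u$-leg of rank $0$ is good with probability at least $c$. Each pair of rank $0$ with a good $u$-leg has an explicit weight whose cost is bounded by a function $\mathcal C$ of the interiors, and*

$$\mathbb E[\mathcal C;\ \text{good}]\le Chp_0^\delta.$$

**Proof.** The length condition has probability bounded below. Condition on a length that satisfies it. The interior heights are then independent, with law $\nu$ conditioned on $[-b_0+h,b_0-h]$.

For $1\le k<\bar k$, consider a block of $\lceil4/p_k\rceil$ heights. With probability at least $c$, its $(k+1)$-skeleton consists of four entries lying, in order, in

$$(-b_0+h,-b_k-h),\quad(b_{k+1}+h,b_k-h),\quad(-b_k+h,-b_{k+1}-h),\quad(b_k+h,b_0-h).$$

The block then contains a rich leg of rank $k$. For $k=\bar k$, use the $k$-skeleton and only the first and last intervals. There are at least $cK_12^k$ disjoint blocks. By a binomial tail bound, the condition at rank $k\ge1$ fails with probability at most $e^{-cK_12^k}$.

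At rank $0$, there are fewer than two ascents in the $1$-skeleton with probability at most $Ce^{-cK_1}$. The first or last ascent has an entry within $h$ of $\pm b_1$ with probability at most $C/M$. The constants in these failure bounds do not depend on $K_1$ or $M$. For large $K_1$ and $M$, their sum is below $1/2$. This proves the first claim.

Now let $k$ be the last rank at which the skeleton of the $v$-leg has exactly one ascent. By (A15), a given value $k$ has probability at most $C2^{-k}$. That ascent is a $v$-leg of rank $k$. Pair it with each rich $u$-leg of rank $k$ inside the given $u$-leg.

Every crossing of the original pair contains a crossing of each of these pairs. This is trivial for $k=0$. For $k\ge1$, the crossing must traverse the $x$-interval of each such $u$-leg. While it does so, $v$ passes from below $-b_k$ to above $b_k$, and this requires traversing the unique ascent.

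If $k<\bar k$, both legs of each new pair split at rank $k+1$. By (A8) and (A13), each new pair has a weight of cost at most

$$Ch\min(Y',Y'')\le Ch\sqrt{Y'Y''}.$$

Here $Y'$ and $Y''$ belong to random pairs of rank $k+1$, which are independent given the $(k+1)$-skeletons. By Lemma A4, the conditional mean of this bound is at most $Chp_k^\delta$. For $k=\bar k$, the same estimate follows directly from (A8).

The new rectangles have disjoint interiors. The average of their weights is a weight for the original pair. If the $u$-leg is good, there are at least $2^k$ of them. So the cost is at most $4^{-k}$ times the sum of the individual bounds, and we call this quantity $\mathcal C$.

The expected number of terms in the sum is at most $C2^k$. Dropping the restriction to good legs, we find

$$\mathbb E[\mathcal C;\ \text{good}]\le C\sum_k2^{-k}\,4^{-k}\,2^k\,hp_k^\delta=Chp_0^\delta\sum_k2^{-k(2-\delta)}\le Chp_0^\delta.\qquad\square$$

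### Appendix E.5. Construction of the Function

Let $[x_m,x_m']$, $m\in\mathbb Z$, be the $x$-intervals of the successive good $u$-legs. A good leg starts at a given index with probability at least $cp_0$. A block of $\lceil4K_1/p_0\rceil$ heights contains at most five good legs, so it contains one with probability at least $c$. Consequently, the number of fresh heights needed to see a complete good leg has second moment at most $Cp_0^{-2}$.

Call the $y$-intervals of the ascending and descending $v$-legs of rank $0$ *rows*. Each interval between consecutive rows has $v=-b_0$ at both ends or $v=b_0$ at both ends. Call it *low* or *high* accordingly. Define $\zeta_m$ on $S_h$ as follows:

- Set $\zeta_m=0$ for $x\le x_m$, and $\zeta_m=1$ for $x\ge x_m'$.
- For $x_m<x<x_m'$, set $\zeta_m=0$ over low intervals and $\zeta_m=1$ over high intervals.
- In the rectangle formed with a row, take the weight from Lemma A5. Let $\zeta_m$ be the weighted distance, within $S_h$ and this rectangle, to the side where $v=-b_0$, truncated at one.

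These definitions agree on the sides of the rows, by the definition of a weight. They also agree on $x=x_m$, because points of $S_h$ on that line have $v<-b_0$ and so lie over low intervals. The line $x=x_m'$ is similar. Thus $\zeta_m$ is locally Lipschitz, and its Dirichlet energy in each rectangle is at most the cost.

On large components of $S_h$, define

$$\phi=x_m+(x_{m+1}-x_m)\zeta_m\qquad\text{for }x_m\le x\le x_{m+1}.$$

On each small component, let $\phi$ be the infimum of $x$ over that component. Then $\phi$ is locally Lipschitz, and $\phi-x$ is stationary.

Pairs of rank $0$ have density at most $Cp_0^2$. A good leg has length at most $C/p_0$, and the heights after it are fresh. Hence $(x_{m+1}-x_m)^2$ has conditional mean at most $Cp_0^{-2}$ given the pair. Lemma A5 yields

$$\langle|\nabla\phi|^2\mathbf 1_{S_h}\rangle\le Cp_0^2\cdot p_0^{-2}\cdot hp_0^\delta\le Ch^{1+\kappa\delta}.$$

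Finally, let $T$ be the number of steps beyond the indices revealed by $\mathcal G_h$ needed to see a complete good leg in both directions. Then $\mathbb E[T^2\mid\mathcal G_h]\le Cp(h)^{-2}$. On $S_h\cap[0,1]^2$ we have $|\phi-x|\le2(\Lambda_h+T\mathbf 1_{E_h})$. By (A7),

$$\langle(\phi-x)^2\mathbf 1_{S_h}\rangle\le Ch^{1-\kappa\delta}.$$

This proves Proposition 2. □

## References

1. Hwang, C.R.; Hwang-Ma, S.Y.; Sheu, S.J. Accelerating diffusions. *Ann. Appl. Probab.* **2005**, *15*, 1433–1444.
2. Futami, F.; Sato, I.; Sugiyama, M. Accelerating the diffusion-based ensemble sampling by non-reversible dynamics. In Proceedings of the International Conference on Machine Learning, 2020; pp. 3337–3347.
3. Futami, F.; Iwata, T.; Ueda, N.; Sato, I. Accelerated diffusion-based sampling by the non-reversible dynamics with skew-symmetric matrices. *Entropy* **2021**, *23*, 993.
4. Zwanzig, R. Diffusion in a rough potential. *Proc. Natl. Acad. Sci. USA* **1988**, *85*, 2029–2030.
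5. Jikov, V.V.; Kozlov, S.M.; Oleinik, O.A. *Homogenization of Differential Operators and Integral Functionals*; Springer, 1994.
6. Gruzinov, A.V.; Isichenko, M.B.; Kalda, Ya.L. Two-dimensional turbulent diffusion. *Sov. Phys. JETP* **1990**, *70*, 263–269.
7. Lelièvre, T.; Nier, F.; Pavliotis, G.A. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *J. Stat. Phys.* **2013**, *152*, 237–274.
8. Franke, B.; Hwang, C.R.; Pai, H.M.; Sheu, S.J. The behavior of the spectral gap under growing drift. *Trans. Am. Math. Soc.* **2010**, *362*, 1325–1350.
9. Landim, C.; Mariani, M.; Seo, I. Dirichlet's and Thomson's principles for non-selfadjoint elliptic operators with application to non-reversible metastable diffusion processes. *Arch. Ration. Mech. Anal.* **2019**, *231*, 887–938.
10. Gao, X.; Gürbüzbalaban, M.; Zhu, L. Breaking reversibility accelerates Langevin dynamics for non-convex optimization. In Advances in Neural Information Processing Systems, 2020; pp. 17850–17862.
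11. Christie, A.; Feng, Y.; Iyer, G.; Novikov, A. Speeding up Langevin dynamics by mixing. arXiv:2303.18168.
12. Zhu, Q.J.; Marzouk, Y.; Spiliopoulos, K.; Zhang, B. Optimizing irreversible perturbations of the unadjusted Langevin algorithm. arXiv:2606.05324.
13. Fannjiang, A.; Papanicolaou, G. Convection enhanced diffusion for periodic flows. *SIAM J. Appl. Math.* **1994**, *54*, 333–408.
14. Koralov, L. Random perturbations of 2-dimensional Hamiltonian flows. *Probab. Theory Relat. Fields* **2004**, *129*, 37–62.
15. Fannjiang, A.; Papanicolaou, G. Convection-enhanced diffusion for random flows. *J. Stat. Phys.* **1997**, *88*, 1033–1076.
16. Odd diffusion in two-dimensional random landscapes: Height and shape of the percolating level. arXiv:2612.43499.
17. Pete, G. Corner percolation on $\mathbb Z^2$ and the square root of 17. *Ann. Probab.* **2008**, *36*, 1711–1747.
18. Dalang, R.C.; Mountford, T. Hausdorff dimension of the boundary of bubbles of additive Brownian motion and of the Brownian sheet. arXiv:1702.08183.
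19. Liu, Q. Asymptotic properties and absolute continuity of laws stable by random weighted mean. *Stoch. Process. Their Appl.* **2001**, *95*, 83–107.
20. Tartar, L. *The General Theory of Homogenization*; Springer, 2009.
21. Anselone, P.M. *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*; Prentice-Hall, 1971.
22. Milton, G.W. *The Theory of Composites*; Cambridge University Press, 2002; Chapter 3.
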